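# Lattice Algorithms for Blind Equalization at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind equalization recovers the symbols sent through an unknown channel from its output alone. The constant modulus criterion turns this task into phase retrieval, but the near-linear sample bounds for Gaussian phase retrieval do not apply to it. For a general channel with $L$ taps and one output, existing guarantees need at least quadratically many samples or an exponential search. We show that, at high signal-to-noise ratio, $L+2$ samples suffice for exact recovery in polynomial time. This is two more than are needed to identify the channel when all symbols are known, and it cannot be lowered. The guarantee holds for almost every channel and for every sufficiently exciting PAM, QAM or PSK sequence. With $(1+c)L$ samples and random symbols, an accuracy of $O(L\log L)$ bits per sample is enough. At any accuracy of $b$ bits with $\log^2L\ll b\le L$, all but a vanishing fraction of the symbols are recovered in time $2^{O(L\log L/b)}$. Finally, when a perfect equalizer with $P$ taps exists, we solve the constant modulus phase retrieval problem for PSK signals in polynomial time from $P+1$ equations.

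## I. Introduction

A multipath channel mixes each transmitted symbol with its neighbors. Blind equalization removes this interference without a training sequence [2], [3]. Its basic cost is the number of samples that must be received before the symbols can be read. A channel with $L$ taps needs $L$ samples even with training, so one would like to know how much more a computationally efficient blind receiver must pay.

Zeng and So [1] observed that the constant modulus (CM) cost of [2] has the same form as the least squares cost of phase retrieval, and minimized both by coordinate descent. Their recovery analysis uses a nearly linear number of independent Gaussian sampling vectors. In equalization the sampling vectors are overlapping windows of one non-Gaussian sequence, and recovery in this case is supported in [1] by simulations. This raises the question of whether blind equalization can also be done efficiently from a nearly linear number of samples.

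The classical methods do not settle it. CM and cumulant equalizers [2]–[4] rely on sample moments, and the finite-length CM cost can have undesirable local minima [5]. The analytical CM algorithm [6] is exact, but it linearizes the problem and needs about $P^2$ equations for $P$ coefficients. In the related problem of independent component analysis, a quadratic sample size is known to be necessary for low-degree polynomial estimators, up to logarithmic factors [7].

Finite-alphabet methods [8]–[10] can identify a noiseless channel exactly. However, they wait for repeated patterns or search over symbol sequences, and their exact versions have a cost exponential in $L$. Subspace methods [11], [12] are fast and need few samples, but they require several output channels. Bilinear methods such as [13] require the signal to lie in a known random subspace.

Our tool is lattice basis reduction [14]. Building on the analysis of subset sum [15], it has been used at very high accuracy to solve real phase retrieval [16], discrete regression [17] and planted vector problems [18], [19] from very few samples. In those problems the unknown integer vector satisfies a linear equation whose coefficients can be computed from the data. A finite impulse response (FIR) channel has no finite inverse, so it supplies no such equation.

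We therefore search for integer filters that annihilate several consecutive windows of the received signal. This follows the orthogonal lattice attacks of Stern [20] and of Nguyen and Stern [21]. In the hidden subset sum problem of [21], this step reveals only the span of the hidden vectors, and the polynomial-time method of [22] needs quadratically many samples to separate them. In a convolution the hidden vectors are shifts of one sequence, so they can be separated by linear algebra, as in [11], [12]. What is new is this combination and its analysis, which consists of a Diophantine estimate for Hankel matrices, a dimension bound that tolerates missing filters, and a rigidity property of random symbol sequences.

The contributions are the following.

- (i) A deterministic polynomial-time algorithm recovers the symbols exactly from $L+2$ sufficiently accurate samples, for almost every FIR channel. It needs neither a stable channel inverse nor the channel order. We know of no earlier polynomial-time guarantee with $o(L^2)$ samples for general single-output channels.
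- (ii) The same guarantee is shown to be impossible with $L+1$ samples.
- (iii) With $3L$ samples the exceptional channels are described explicitly. The algorithm works whenever the channel polynomial has no factor over the number field of the constellation.
- (iv) A trade-off among samples, accuracy and time is proved. With $M$ samples of $b$ bits, the running time is polynomial once $(M-L)b$ is of order $L^2$, and it remains subexponential at much lower accuracy.
- (v) For almost every all-pole channel, the CM phase retrieval problem of [1] with PSK symbols is solved in polynomial time from $P+1$ equations.

All of these results require a signal-to-noise ratio (SNR) that grows with the channel length. They do not cover fixed SNR or continuous-phase signals, and they make no claim about coordinate descent itself.

Section II presents the algorithm. Section III proves exact recovery and its optimality. The trade-off is derived in Section IV, the CM problem is treated in Section V, and Section VI concludes.

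Matrices and vectors are written in bold. The superscripts $T$, $*$ and $H$ denote transpose, conjugate and Hermitian transpose, and $\mathrm j=\sqrt{-1}$. The Euclidean norm is $\|\cdot\|$, and $\log$ has base two. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the integer $Q$ introduced below.

## II. Lattice Algorithm for Blind Equalization

### A. Problem Formulation

Listing the channel taps $\mathbf h\in\mathbb C^L$ in reverse order, we observe

$$r(n)=\sum_{i=1}^{L}h_i\,s(n+i-1)+\nu(n),\qquad n=1,\dots,M. \tag{1}$$

These samples are cut from an ongoing transmission and involve $N=M+L-1$ unknown symbols $\mathbf s$. The goal is to find $\mathbf s$ up to a scalar. The noise includes quantization, so the samples have rational real and imaginary parts. It is arbitrary subject to

$$|\nu(n)|\le\epsilon=2^{-b}.$$

Fix $Q\ge1$, and let $\zeta=e^{2\pi\mathrm j/Q}$ and $\mathbb F=\mathbb Q(\zeta)$. Let $\varphi$ be the degree of $\mathbb F$. The symbols belong to a finite constellation $\mathcal A\subset\mathbb Z[\zeta]$ with $|\mathcal A|\ge2$. After scaling, this covers PAM, QAM and $Q$-ary PSK.

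For $\mathbf c\in\mathbb Z[\zeta]^m$, let $\bar{\mathbf c}\in\mathbb Z^{\varphi m}$ list the coordinates of its entries in the basis $1,\zeta,\dots,\zeta^{\varphi-1}$. Let the integer $A\ge1$ bound the absolute values of the coordinates of $\zeta^i\sigma$ for all $\sigma\in\mathcal A$ and $0\le i<\varphi$.

For $\mathbf x\in\mathbb C^n$, let $\mathbf H_i(\mathbf x)$ be the $i\times(n-i+1)$ Hankel matrix with $(p,q)$ entry $x(p+q-1)$. A classical fact [23, Sec. 1.3] is that there is an integer $\mu(\mathbf x)\le(n+1)/2$ such that

$$\operatorname{rank}\mathbf H_i(\mathbf x)=\min\{i,\ n-i+1,\ \mu(\mathbf x)\},\qquad 1\le i\le n. \tag{2}$$

We call $\mu(\mathbf x)$ the number of *modes* of $\mathbf x$. In particular, $\mathbf H_i(\mathbf x)$ has independent rows whenever $i\le\mu(\mathbf x)$.

A random complex vector is called *$\Gamma$-smooth*, where $\Gamma\ge1$, if its entries are independent and have densities at most $\Gamma/\pi$. An example is any fixed channel plus independent complex Gaussian perturbations of variance $1/\Gamma$. Rayleigh and Rician channels with independent taps are included.

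### B. Outline of the Algorithm

The algorithm has two integer parameters, $1\le J\le L$ and $E\ge0$. The basic version has $J=1$ and $E=0$. Put

$$m=M-J+1,\qquad \ell=L+J-1.$$

For a filter $\mathbf c\in\mathbb Z[\zeta]^m$, let $\mathbf z=\mathbf H_\ell(\mathbf s)\mathbf c\in\mathbb Z[\zeta]^\ell$. Exchanging the order of summation in (1) gives

$$\mathbf H_J(\mathbf r-\boldsymbol\nu)\,\mathbf c=\mathbf H_J(\mathbf z)\,\mathbf h. \tag{3}$$

If $\mathbf z=\mathbf 0$, then $\mathbf c$ annihilates the noiseless data. We will show that for most channels the right side of (3) cannot be very small for any other $\mathbf z$ of moderate size. A short filter that nearly annihilates the data therefore annihilates the symbols exactly, and gives $\ell$ noise-free linear equations for $\mathbf s$.

A larger $J$ uses more samples and tolerates more noise. A larger $E$ allows up to $E$ independent filters to be missed, which tolerates more noise at the price of more computation.

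### C. Computation of the Annihilating Filters

We use the following known result. There is an absolute constant $c_0$ such that, for $D\ge2$ and $1\le\beta\le D$, a nonzero vector within a factor

$$\gamma=D^{\lceil c_0D/\beta\rceil}$$

of the shortest can be found in any rational lattice of rank at most $D$. The deterministic running time is $2^{O(\beta)}$ times a polynomial in the input length. For $\beta=1$ this is the LLL algorithm [14]. For larger $\beta$ it is slide reduction [24] with the exact algorithm of [25] on the blocks.

*Lemma 1:* Given a rational lattice $\Lambda$ of rank $D$ and a rational $B>0$, one can find within the same time bound a set of vectors in $\Lambda$, each of norm at most $D\gamma B$, whose span contains every vector of $\Lambda$ of norm at most $B$.

*Proof:* Start with the empty set. Project $\Lambda$ orthogonally to the vectors already chosen, and find a $\gamma$-approximate shortest vector of the projected lattice. Stop if that lattice is zero or if the vector found is longer than $\gamma B$. In either case every vector of $\Lambda$ of norm at most $B$ projects to zero, as required.

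Otherwise lift the vector to $\Lambda$, size-reduce it against the chosen vectors, and add it to the set. All Gram–Schmidt lengths are at most $\gamma B$, so its norm is at most $\sqrt D\gamma B$. There are at most $D$ rounds. The norm bound keeps the bit lengths in every round polynomial. $\square$

Let $D=\varphi m$. Multiply each column of $\mathbf H_J(\mathbf r)$ by $1,\zeta,\dots,\zeta^{\varphi-1}$, and round the entries to complex rationals with error at most $\epsilon$. Call the result $\mathbf T\in\mathbb C^{J\times D}$. By (3),

$$\|\mathbf T\bar{\mathbf c}-\mathbf H_J(\mathbf z)\mathbf h\|_\infty\le2\epsilon\|\bar{\mathbf c}\|_1. \tag{4}$$

Identifying $\mathbb C^J$ with $\mathbb R^{2J}$, define the lattice

$$\Lambda=\{(\bar{\mathbf c},\ \mathbf T\bar{\mathbf c}/\epsilon):\ \bar{\mathbf c}\in\mathbb Z^D\}. \tag{5}$$

Take $\beta=E+1$ and set

$$B_0=(AD)^{\lceil M/(E+1)\rceil},\qquad B=3MDB_0,\qquad Z=3AD^2\gamma B.$$

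For $E<m$ these choices give

$$\log Z=O\!\left(\frac{M\log(AM)}{E+1}\right). \tag{6}$$

> **Algorithm 1: Lattice Equalizer**
>
> 1. Apply Lemma 1 to (5). Let $\mathcal C$ be the span over $\mathbb F$ of the resulting filters $\mathbf c$.
> 2. Compute $\mathcal X=\{\mathbf x\in\mathbb F^N:\ \mathbf H_\ell(\mathbf x)\mathbf c=\mathbf 0\text{ for all }\mathbf c\in\mathcal C\}$. Report failure unless $1\le\dim\mathcal X\le E+1$.
> 3. If $E=0$, output a nonzero vector of $\mathcal X$. Otherwise output any $\mathbf x\in\mathcal X\cap\mathcal A^N$ with $\mu(\mathbf x)>E$, if there is one.

*Computational Complexity:* Step 2 is exact linear algebra. For Step 3 with $E>0$, choose at most $E+1$ entries that determine a vector of $\mathcal X$, and try all their values in $\mathcal A$. For a fixed constellation, the total time is $2^{O(E)}$ times a polynomial in $M$, $b$ and the bit length of the samples.

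## III. Recovery Analysis

Throughout this section, except in Section III-C, the excitation condition on the symbols is

$$\mu(\mathbf s)\ge L+J+E=\ell+E+1. \tag{7}$$

Since $\mu(\mathbf s)\le(M+L)/2$, it implies $M\ge L+2J+2E$, or equivalently $m\ge\ell+2E+2$. It also implies that $\mathbf H_\ell(\mathbf s)$ has full row rank.

### A. Deterministic Guarantee

Two lemmas are needed. The first shows that short filters span nearly all of the kernel of $\mathbf H_\ell(\mathbf s)$.

*Lemma 2:* Under (7), the filters $\mathbf c\in\mathbb Z[\zeta]^m$ with $\mathbf H_\ell(\mathbf s)\mathbf c=\mathbf 0$ and $\|\bar{\mathbf c}\|_\infty\le B_0$ span a space of dimension at least $m-\ell-E$ over $\mathbb F$.

*Proof:* In coordinates, $\mathbf H_\ell(\mathbf s)$ is an integer matrix $\mathbf S$ of size $\varphi\ell\times D$, with full row rank and entries bounded by $A$. The Bombieri–Vaaler theorem [26] states that such a matrix has $D-\varphi\ell$ independent integer kernel vectors whose $\ell_\infty$-norms have product at most $\sqrt{\det(\mathbf S\mathbf S^T)}$.

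By Hadamard's inequality this product is at most $(AD)^{\varphi M}\le B_0^{\varphi(E+1)}$. Every norm is at least one, so fewer than $\varphi(E+1)$ of them exceed $B_0$. The $\mathbb F$-span of the remaining vectors thus has rational codimension less than $\varphi(E+1)$ in the kernel. Its codimension over $\mathbb F$ is at most $E$. $\square$

The second lemma shows that each missing filter adds at most one dimension to the solution space.

*Lemma 3:* Assume (7). Let $\mathcal C$ be a subspace of $\ker\mathbf H_\ell(\mathbf s)$ of dimension at least $m-\ell-E$, and define

$$\mathcal X_i=\{\mathbf x\in\mathbb F^{m+i-1}:\ \mathbf H_i(\mathbf x)\mathbf c=\mathbf 0\text{ for all }\mathbf c\in\mathcal C\}.$$

Then

$$\dim\mathcal X_i\le\ell+E+1-i,\qquad1\le i\le\ell. \tag{8}$$

*Proof:* Write $d_i=\dim\mathcal X_i$, so that $d_1\le\ell+E$. Let $U$ delete the last entry of a sequence and let $V$ delete the first. These operators commute, and both map $\mathcal X_{i+1}$ into $\mathcal X_i$.

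For $i\ge2$, consider the map $(\mathbf u,\mathbf v)\mapsto V\mathbf u-U\mathbf v$ from $\mathcal X_i\times\mathcal X_i$ to $\mathcal X_{i-1}$. Its kernel consists of the pairs $(U\mathbf x,V\mathbf x)$ with $\mathbf x\in\mathcal X_{i+1}$. Hence $d_{i+1}\ge2d_i-d_{i-1}$, that is,

$$d_{i-1}-d_i\ge d_i-d_{i+1}. \tag{9}$$

It is therefore enough to prove $d_\ell>d_{\ell+1}$, for then (9) shows that every earlier step lowers the dimension by at least one.

Since $m>\ell+E$, there is a nonzero $\mathbf c\in\mathcal C$. Choose $\lambda\in\mathbb Q$ with $\sum_qc_q\lambda^{q-1}\ne0$, and put $G=V-\lambda U$. The kernel of $G$ is spanned by $(1,\lambda,\lambda^2,\dots)$, which lies in no $\mathcal X_i$. Thus $G:\mathcal X_{i+1}\to\mathcal X_i$ is injective. In particular, $d_{\ell+1}\le d_\ell\le\ell+E$.

Suppose that $d_{\ell+1}=d_\ell=d$. Then $G:\mathcal X_{\ell+1}\to\mathcal X_\ell$ is bijective, and $F=UG^{-1}$ maps $\mathcal X_\ell$ to itself. On this space $GF=U$, so $G^iF^i=U^i$ by induction. Let $\sum_{i=0}^dp_it^i$ be the characteristic polynomial of $F$. Since $\mathbf s\in\mathcal X_\ell$, we have $\sum_ip_iF^i\mathbf s=\mathbf 0$. Applying $G^d$ gives

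$$\sum_{i=0}^dp_iG^{d-i}U^i\mathbf s=\mathbf 0.$$

The coefficients of the nonzero polynomial $\sum_ip_i(t-\lambda)^{d-i}$ thus form a linear dependence among the rows of $\mathbf H_{d+1}(\mathbf s)$. This contradicts $d+1\le\ell+E+1\le\mu(\mathbf s)$. $\square$

The channel enters the analysis only through the *gap*

$$\eta(\mathbf h)=\min\left\{\|\mathbf H_J(\mathbf z)\mathbf h\|_\infty:\ \mathbf z\in\mathbb Z[\zeta]^\ell,\ 0<\|\bar{\mathbf z}\|_\infty\le Z\right\}. \tag{10}$$

*Theorem 1:* If (7) holds and $\epsilon Z<\eta(\mathbf h)$, then $\mathbf s\in\mathcal X$ and $\dim\mathcal X\le E+1$. In particular, for $E=0$ the output of Algorithm 1 is a nonzero multiple of $\mathbf s$.

*Proof:* Let $\mathbf c$ be a filter returned in Step 1, and let $\mathbf z=\mathbf H_\ell(\mathbf s)\mathbf c$. Its lattice vector has norm at most $D\gamma B$. Hence $\|\bar{\mathbf c}\|_1\le D^2\gamma B$ and $\|\bar{\mathbf z}\|_\infty\le Z$. By (4),

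$$\|\mathbf H_J(\mathbf z)\mathbf h\|_\infty\le\epsilon D\gamma B+2\epsilon D^2\gamma B\le\epsilon Z<\eta(\mathbf h).$$

So $\mathbf z=\mathbf 0$, and $\mathcal C\subset\ker\mathbf H_\ell(\mathbf s)$.

Conversely, (4) shows that each filter in Lemma 2 gives a lattice vector of norm at most $(1+2\sqrt J)DB_0\le B$. By Lemma 1 these filters belong to $\mathcal C$, so $\dim\mathcal C\ge m-\ell-E$. Lemma 3 now applies, and $\mathcal X=\mathcal X_\ell$. $\square$

*Corollary 1:* Suppose that $h_L\ne0$ and that $h(t)=\sum_ih_it^{i-1}$ has no nonconstant divisor in $\mathbb F[t]$. Take $M=3L$, $J=L$ and $E=0$. For all sufficiently small $\epsilon$, Algorithm 1 recovers every $\mathbf s\in\mathcal A^N$ with $\mu(\mathbf s)=2L$ up to a scalar.

*Proof:* The minimum in (10) is over a finite set, so we need only exclude $\mathbf H_L(\mathbf z)\mathbf h=\mathbf 0$ with $\mathbf z\ne\mathbf 0$. Such a $\mathbf z$ extends to an infinite sequence obeying the recurrence of order $L-1$ with polynomial $h$. The minimal polynomial $f_0$ of this sequence is nonconstant and divides $h$.

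Any filtered version of the sequence obeys the same recurrence, and so vanishes if its first $L$ entries do. Thus $\ker\mathbf H_L(\mathbf z)$ consists exactly of the multiples of $f_0$ of degree less than $L$. This kernel is defined by equations over $\mathbb F$, and $f_0$ is its unique monic element of least degree. Hence $f_0\in\mathbb F[t]$, a contradiction. $\square$

*Remark 1:* Corollary 1 allows repeated zeros and zeros on the unit circle. It excludes channels with exactly rational taps, such as the test channel of [1] taken literally. The next subsection covers these channels after a random perturbation, which may be exponentially small, and gives an explicit noise level.

### B. Exact Recovery for Almost Every Channel

To bound the gap, we group the vectors $\mathbf z$ in (10) by the rank of $\mathbf H_J(\mathbf z)$. A matrix of low rank is more likely to nearly annihilate $\mathbf h$, but there are few such matrices. The count rests on the standard fact that a recurrent sequence of order $p$ is determined by $2p$ entries [27].

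*Lemma 4:* Let $\mathcal B\subset\mathbb C$ be finite with $|\mathcal B|\ge2$. At most $2|\mathcal B|^{2\rho}$ sequences $\mathbf x\in\mathcal B^n$ have $\mu(\mathbf x)\le\rho$.

*Proof:* We may assume $n>2\rho$. The rows of $\mathbf H_{\rho+1}(\mathbf x)$ are dependent, so for some $\mathbf f\ne\mathbf 0$,

$$\sum_{i=0}^\rho f_ix(t+i)=0,\qquad1\le t\le n-\rho.$$

Let $p$ be the largest index with $f_p\ne0$. The first $n-\rho+p$ entries of $\mathbf x$ obey a monic recurrence of order $p$. The difference of two such sequences obeys the product of their recurrences, which is monic of order $2p$. They therefore coincide if their first $2p$ entries do. Counting the last $\rho-p$ entries freely gives at most $\sum_{p=0}^\rho|\mathcal B|^{\rho+p}\le2|\mathcal B|^{2\rho}$ sequences. $\square$

*Lemma 5:* If $\mathbf h$ is $\Gamma$-smooth and $0<\delta<1$, then with probability at least $1-\delta$,

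$$\eta(\mathbf h)>\eta_0:=\sqrt{\frac{\delta}{4\Gamma}}\,(\varphi LZ)^{-\varphi}(3Z)^{-\varphi L/J}.$$

*Proof:* Fix $\mathbf z$ as in (10). Let $\rho\ge1$ be the rank of the $J\times L$ matrix $\mathbf H_J(\mathbf z)$, and choose a nonzero $\rho\times\rho$ minor $\Delta\in\mathbb Z[\zeta]$. Each algebraic conjugate of $\Delta$ has modulus at most $(\varphi LZ)^\rho$, and the product of the conjugates is a nonzero integer. Hence $|\Delta|\ge(\varphi LZ)^{-\varphi\rho}$.

Condition on the taps outside the columns of this minor. Requiring its $\rho$ rows to give values of modulus at most $\eta_0$ confines the remaining taps to a set of volume $(\pi\eta_0^2)^\rho/|\Delta|^2$. Therefore

$$\Pr\{\|\mathbf H_J(\mathbf z)\mathbf h\|_\infty\le\eta_0\}\le\left(\Gamma\eta_0^2(\varphi LZ)^{2\varphi}\right)^\rho. \tag{11}$$

Each entry of $\mathbf z$ has at most $(3Z)^\varphi$ values. If $\rho<J\le L$, then $\mu(\mathbf z)=\rho$ by (2), and Lemma 4 leaves at most $2(3Z)^{2\varphi\rho}$ choices of $\mathbf z$. If $\rho=J$, there are at most $(3Z)^{2\varphi L}$ choices, because $\ell\le2L$. In both cases the number is at most $2(3Z)^{2\varphi L\rho/J}$. Summing (11) over all $\mathbf z$ gives at most $2\sum_{\rho\ge1}(\delta/4)^\rho\le\delta$. $\square$

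*Theorem 2:* Let $\mathbf h$ be $\Gamma$-smooth, let $M\ge L+2J+2E$, and suppose that

$$b\ge C\,\frac{LM\log(AM)}{J(E+1)}+\frac12\log\frac\Gamma\delta. \tag{12}$$

With probability at least $1-\delta$ over the channel, the conclusions of Theorem 1 hold simultaneously for all $\mathbf s\in\mathcal A^N$ satisfying (7) and all noise sequences bounded by $2^{-b}$.

If the symbols are independent and uniform on $\mathcal A$, then (7) fails with probability at most

$$2|\mathcal A|^{-(M-L+1-2J-2E)}. \tag{13}$$

*Proof:* Since $Z\ge L$ and $J\le L$, we have $\log(Z/\eta_0)=O((L/J)\log Z)+\frac12\log(\Gamma/\delta)$. By (6), condition (12) gives $\epsilon Z\le\eta_0$. Lemma 5 and Theorem 1 prove the first claim. For the second, apply Lemma 4 with $\rho=L+J+E-1$ and divide by $|\mathcal A|^{M+L-1}$. $\square$

The choice $J=1$, $E=0$ gives the smallest sample size.

*Corollary 2:* Let $M=L+2$, let $\mathbf h$ be $\Gamma$-smooth, and let $b\ge CL^2\log(2AL)+\frac12\log(\Gamma/\delta)$. With probability at least $1-\delta$, Algorithm 1 recovers, exactly up to a scalar and in polynomial time, every $\mathbf s\in\mathcal A^{2L+1}$ whose square Hankel matrix $\mathbf H_{L+1}(\mathbf s)$ is nonsingular.

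*Remark 2:* With $J=1$, $E=0$ and $M=L+k$, the probability (13) is $2|\mathcal A|^{1-k}$. For QPSK, $L+12$ samples make it smaller than $10^{-6}$ for every $L$.

*Remark 3:* Step 1 does not use $L$. For $E=0$ it returns the whole kernel, of dimension $m-\ell$, so the channel order can be read from its output. The taps then follow from (1) by least squares, since $\mathbf H_M(\mathbf s)$ has full column rank.

### C. Optimality of the Sample Size

Call two nonproportional symbol sequences *confusable* if no measurable receiver, given noiseless data and unlimited time, recovers each of them up to a scalar for almost every $\mathbf h$.

*Theorem 3:* If $M\le L$, any two nonproportional sequences with at least $M$ modes are confusable. If $M=L+1$, any two nonproportional $L$-periodic sequences whose periods have no zero discrete Fourier coefficient are confusable. The latter sequences have the largest number of modes possible for their length.

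*Proof:* The noiseless output is $\mathbf H_M(\mathbf s)\mathbf h$. A receiver that returns $\mathbf s$ for almost every $\mathbf h$ does so, by Fubini's theorem, at almost every point of the column space of $\mathbf H_M(\mathbf s)$. Two sequences with the same column space are therefore confusable.

In the first case this space is $\mathbb C^M$, by (2). In the second case the first $L$ rows form an invertible circulant matrix up to a permutation, and the last row repeats the first. The column space is then $\{\mathbf y:y(1)=y(L+1)\}$ for both sequences. The rank is $L$, so $\mu(\mathbf s)=L$, which is the maximum for $N=2L$. $\square$

For QPSK and $L\ge3$, the periods $(-1,1,\dots,1)$ and $(\mathrm j,1,\dots,1)$ are an example. Thus $L+2$ is the exact threshold for recovering all maximally exciting sequences. We do not know whether $L+1$ samples suffice for typical sequences.

## IV. Trade-Off Among Samples, Accuracy and Time

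For $E>0$, Theorem 2 tolerates more noise but only places $\mathbf s$ in a space of dimension at most $E+1$. We now show that for random symbols any sequence selected in Step 3 is nearly correct. In this section $\sum_{\sigma\in\mathcal A}\sigma=0$, as for the usual constellations, and constants may also depend on $\mathcal A$.

*Lemma 6:* Let $\mathbf s$ be uniform on $\mathcal A^N$, let $0\le E<N$, and put

$$W=(2N|\mathcal A|)^{3E+3},\qquad R=|\mathcal A|\ln(W/\delta).$$

The following holds with probability at least $1-\delta$. Whenever $\mathbf x\in\mathcal A^N$ and two nonzero vectors $\mathbf a,\mathbf g\in\mathbb C^{E+1}$ satisfy

$$\sum_{i=0}^Ea_ix(n+i)=\sum_{i=0}^Eg_is(n+i),\qquad1\le n\le N-E, \tag{14}$$

there are a delay $|\tau|\le E$ and a rotation $\alpha$ with $\alpha\mathcal A=\mathcal A$ such that $x(n)=\alpha s(n+\tau)$ for all but at most $3E+1+R$ indices $n$.

*Proof:* Let $p$ and $q$ be the largest indices with $a_p\ne0$ and $g_q\ne0$. Then (14) reads $x(n+p)=\boldsymbol\theta^T\mathbf u_n$, where

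$$\mathbf u_n=[\,s(n+q),\ s(n),\dots,s(n+q-1),\ x(n),\dots,x(n+p-1)\,]^T$$

and the first entry of $\boldsymbol\theta$ is $\alpha=g_q/a_p\ne0$.

Call a time $n$ *new* if $\mathbf u_n$ is outside the span of its predecessors. There are at most $2E+1$ new times. The *record* of the solution consists of $p$, $q$, the entries $x(1),\dots,x(p)$, the new times, and the values $x(n+p)$ at these times. The number of possible records is at most

$$(E+1)^2|\mathcal A|^E(1+N|\mathcal A|)^{2E+1}\le W.$$

Now fix any possible record, and try to generate $\mathbf x$ while revealing $\mathbf s$ in order. At a time marked as new, copy $x(n+p)$ from the record. At any other time, write $\mathbf u_n$, by a fixed rule, as a linear combination of earlier vectors $\mathbf u_{n'}$. Define $x(n+p)$ as the same combination of the values $x(n'+p)$. Abort if there is no such combination or if the result is not in $\mathcal A$. A solution of (14) is reproduced by its own record without an abort.

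Call an unmarked time $n$ *risky* if some value of $s(n+q)$ would cause an abort. This is decided before $s(n+q)$ is revealed, so each risky time aborts with conditional probability at least $1/|\mathcal A|$. The probability of surviving more than $R$ risky times is at most $e^{-R/|\mathcal A|}=\delta/W$. With probability at least $1-\delta$, this happens for no record.

Finally, take a solution of (14) and a time that is neither new nor risky. Every value $\sigma\in\mathcal A$ of $s(n+q)$ leaves $\mathbf u_n$ in the span of its predecessors. By linearity, the generated value is $\boldsymbol\theta^T\mathbf u_n=\alpha\sigma+\kappa_n$, where $\kappa_n$ does not depend on $\sigma$, and this value lies in $\mathcal A$. Since $\alpha\ne0$, the map $\sigma\mapsto\alpha\sigma+\kappa_n$ permutes $\mathcal A$. Summing over $\sigma$ gives $\kappa_n=0$.

Hence $\alpha\mathcal A=\mathcal A$ and $x(n+p)=\alpha s(n+q)$. The exceptions are the new times, the risky times and $E$ boundary positions. If these exhaust all positions, the claim is trivial. $\square$

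*Theorem 4:* Let $\mathbf h$ be $\Gamma$-smooth and let $\mathbf s$ be uniform on $\mathcal A^N$. Take $M=L+k$ with $8\le k\le L$, $J=\lfloor k/4\rfloor$ and $0\le E\le k/8$. Suppose that

$$b\ge C\,\frac{L^2\log L}{k(E+1)}+\frac12\log\frac\Gamma\delta. \tag{15}$$

Algorithm 1 runs in $2^{O(E)}$ times polynomial time. With probability at least $1-2\delta-2|\mathcal A|^{-k/4}$, its output has the following property.

- If $E=0$, it is a nonzero multiple of $\mathbf s$.
- If $E>0$, it agrees with a rotated and delayed copy of $\mathbf s$ in all but $O(E\log(L/\delta))$ positions.

*Proof:* Condition (15) implies (12), and (13) is at most $2|\mathcal A|^{-k/4}$. Theorem 2 settles the case $E=0$.

Let $E>0$, and work on the event that (7) and the conclusions of Lemmas 5 and 6 hold. The sequence $\mathbf s$ is admissible in Step 3, so some $\mathbf x$ is returned. The $2E+2$ rows of $\mathbf H_{E+1}(\mathbf s)$ and $\mathbf H_{E+1}(\mathbf x)$ all belong to $\mathcal X_{\ell-E}$. As shown in the proof of Theorem 1, Lemma 3 applies, and by (8) this space has dimension at most $2E+1$.

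The rows are therefore dependent, which gives (14) with $(\mathbf a,\mathbf g)\ne\mathbf 0$. Each of the two matrices has independent rows, since both sequences have more than $E$ modes. So $\mathbf a$ and $\mathbf g$ are both nonzero, and Lemma 6 completes the proof. $\square$

*Remark 4:* Suppose that $\Gamma$ and $1/\delta$ are at most polynomial in $L$, and fix $0<c\le1$. Corollary 2 and Theorem 4 give the following operating points, with constants depending on $c$. One bit of accuracy corresponds to about 6 dB of SNR.

| Samples $M$ | Accuracy $b$ | Time | Wrong symbols |
|---|---|---|---|
| $L+2$ | $O(L^2\log L)$ | polynomial | none |
| $(1+c)L$ | $O(L\log L)$ | polynomial | none |
| $L+k$, where $8\lceil\log L\rceil\le k\le L$ | $O(L^2/k)$ | polynomial | $O(\log^2L)$ |
| $(1+c)L$ | $\log^2L\ll b\le L$ | $2^{O(L\log L/b)}$ | fraction $O(\log^2L/b)$ |

The third row uses $E=\lceil\log L\rceil$, and the fourth uses $E$ of order $L\log L/b$. Thus an SNR of polylogarithmically many decibels already gives a subexponential algorithm.

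## V. Application to Constant Modulus Phase Retrieval

We return to the formulation in [1]. With $\mathbf r_n=[r(n),\dots,r(n-P+1)]^T$ and unit-modulus symbols, it is

$$\min_{\mathbf w\in\mathbb C^P}\ \sum_n\left(|\mathbf w^H\mathbf r_n|^2-1\right)^2. \tag{16}$$

An all-pole channel has a perfect equalizer of finite length, at which this cost is zero. Let $P\ge2$ and consider

$$r(n)=g\,s(n)+\sum_{i=1}^{P-1}a_ir(n-i),\qquad n=P,\dots,2P, \tag{17}$$

where each $s(n)$ is a $Q$th root of unity. The unknown parameters, including the initial state, are

$$\boldsymbol\theta=(g,\ a_1,\dots,a_{P-1},\ r(1),\dots,r(P-1)).$$

Let $\mathbf R$ be the $(P+1)\times P$ matrix with rows $\mathbf r_P^T,\dots,\mathbf r_{2P}^T$, and let $\mathbf s=[s(P),\dots,s(2P)]^T$. The perfect equalizer satisfies $\mathbf R\mathbf w^*=\mathbf s$, where $\mathbf w^*=[1,-a_1,\dots,-a_{P-1}]^T/g$.

As in [16], [18], we look for an integer vector in the column space of $\mathbf R$. Those analyses use independent Gaussian data, whereas $\mathbf R$ is Toeplitz. The following lemma takes the place of independence.

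*Lemma 7:* If $\mathbf z\in\mathbb C^{P+1}$ is not a multiple of $\mathbf s$, then $F_{\mathbf z}(\boldsymbol\theta)=\det[\mathbf R,\mathbf z]$ is a nonzero polynomial of degree at most $P(P+2)$.

*Proof:* By (17), each entry of $\mathbf R$ is a polynomial of degree at most $P+2$, which gives the degree bound.

Number rows and columns from zero, and suppose that $F_{\mathbf z}$ vanishes identically. Then $\det[\mathbf R,\mathbf z]=0$ for every $\mathbf r\in\mathbb C^{2P}$ such that $\mathbf R\mathbf v=\mathbf s$ for some $\mathbf v$ with $v_0\ne0$. For any $\mathbf v\ne\mathbf 0$, the convolution $\mathbf r\mapsto\mathbf R\mathbf v$ maps onto $\mathbb C^{P+1}$. A small change of $\mathbf v$ can thus be compensated by a small change of $\mathbf r$. By continuity, the condition $v_0\ne0$ can be dropped.

Take $\mathbf v$ to be the $i$th unit vector, where $0\le i<P$. The constraint then says only that column $i$ of $\mathbf R$ equals $\mathbf s$, which fixes $r(P-i),\dots,r(2P-i)$. Set the neighboring samples $r(P-i-1)$ and $r(2P-i+1)$ equal to $t$ when they exist, and set the other free samples to zero.

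Every other column of $\mathbf R$ now contains $t$ exactly once. These entries occupy all rows except $P-1-i$ and $P-i$. Up to sign, the coefficient of $t^{P-1}$ in $\det[\mathbf R,\mathbf z]$ is the minor of $[\mathbf s,\mathbf z]$ in those two rows. As $i$ varies, all minors in adjacent rows are seen to vanish. Since $\mathbf s$ has no zero entry, $\mathbf z$ is a multiple of $\mathbf s$. $\square$

*Theorem 5:* Fix any PSK sequence $\mathbf s$. Let $\boldsymbol\theta$ be $\Gamma$-smooth, with entries of modulus at most $2^P$. Suppose that $r(1),\dots,r(2P)$ are observed with errors at most $\epsilon=2^{-b}$, where

$$b\ge CP^2\left(P^2\log P+\log(\Gamma/\delta)\right).$$

There is a deterministic polynomial-time algorithm that, with probability at least $1-\delta$, finds $\mathbf s$ exactly and the perfect equalizer within distance $\sqrt\epsilon$, both up to a global phase.

*Proof:* Write $F_{\mathbf z}=\boldsymbol\xi^T\mathbf z$, where $\boldsymbol\xi$ consists of the signed maximal minors of $\mathbf R$. Almost surely $g\ne0$, so $\boldsymbol\xi^T\mathbf s=0$.

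By (17), $|r(n)|\le2^{O(P^2)}$. Hence rational approximations of the numbers $\zeta^i\xi_n$ can be computed from the data within $\epsilon_1=2^{O(P^3)}\epsilon$. Use them as the single row of $\mathbf T$ in (5), with $\epsilon_1$ in place of $\epsilon$. The lattice vector of $\mathbf s$ has norm $O(P)$. Lemma 1, with $\beta=1$ and $B=O(P)$, therefore returns a nonzero $\mathbf z\in\mathbb Z[\zeta]^{P+1}$ such that

$$\|\bar{\mathbf z}\|_\infty\le2^{O(P\log P)},\qquad|F_{\mathbf z}(\boldsymbol\theta)|\le2^{O(P^3)}\epsilon. \tag{18}$$

Consider any fixed $\mathbf z$ of this size that is not a multiple of $\mathbf s$. The coefficients of $F_{\mathbf z}$ lie in $\mathbb Z[\zeta]$. Under every embedding of $\mathbb F$, the coefficients of each $r(n)$ have absolute sum at most $P^{P+1}$, so those of $F_{\mathbf z}$ are bounded by $2^{O(P^2\log P)}$. As in Lemma 5, every nonzero coefficient has modulus at least $2^{-O(P^2\log P)}$.

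Let $0<\rho\le1$. View $F_{\mathbf z}$ as a polynomial of degree $d$ in one parameter, and condition on the others. Its modulus is at least $\rho^d$ times that of its leading coefficient, unless the parameter falls within $\rho$ of a root. That event has probability at most $d\Gamma\rho^2$. Repeat the argument for the leading coefficient, one parameter at a time. By Lemma 7, this ends at a nonzero coefficient, and the degrees sum to at most $P(P+2)$. Thus

$$|F_{\mathbf z}(\boldsymbol\theta)|\ge2^{-O(P^2\log P)}\rho^{P(P+2)}$$

except with probability $P(P+2)\Gamma\rho^2$.

There are $2^{O(P^2\log P)}$ choices of $\mathbf z$. Choose $\rho$ so that the total failure probability is at most $\delta$. Outside the failure event, all these $\mathbf z$ satisfy $|F_{\mathbf z}(\boldsymbol\theta)|\ge2^{-b_0}$, where

$$b_0=O\!\left(P^2\left(P^2\log P+\log(\Gamma/\delta)\right)\right).$$

For large enough $C$, (18) forces the returned vector to be a multiple of $\mathbf s$. Dividing it by its first entry gives $\mathbf s$ up to a phase.

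The same lower bound, applied to a unit vector $\mathbf z$, shows that the first $P$ rows of $\mathbf R$ have determinant of modulus at least $2^{-b_0}$. Solve these rows of $\mathbf R\mathbf w^*=\mathbf s$ using the observed data. By Cramer's rule the error is at most $2^{O(b_0+P^3)}\epsilon\le\sqrt\epsilon$. $\square$

*Remark 5:* Only $P+1$ terms of (16) are used, compared with about $P^2$ for linearization [6]. The discrete alphabet is essential here, since the moduli alone give only $P+1$ real equations for the $2P-1$ real unknowns of $\mathbf w$ modulo phase.

## VI. Conclusion

For digital constellations at high SNR, a blind receiver needs only two more samples than a trained one, and it can run in polynomial time. Lattice reduction converts the received signal into exact linear equations for the symbols, and the shift structure of convolution makes these equations sufficient. Additional samples or computation lower the required accuracy according to (15). Lattice reduction also solves the CM phase retrieval problem for all-pole channels from $P+1$ equations. Whether a polynomial-time receiver can work with $o(L^2)$ samples at an SNR polynomial in $L$, or with continuous-phase signals, is not decided here.

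## References

[1] W.-J. Zeng and H. C. So, "Coordinate descent algorithms for phase retrieval," arXiv:1706.03474, 2017.

[2] D. N. Godard, "Self-recovering equalization and carrier tracking in two-dimensional data communication systems," *IEEE Trans. Commun.*, vol. 28, 1980.

[3] C. R. Johnson, Jr., P. Schniter, T. J. Endres, J. D. Behm, D. R. Brown, and R. A. Casas, "Blind equalization using the constant modulus criterion: A review," *Proc. IEEE*, vol. 86, 1998.

[4] O. Shalvi and E. Weinstein, "Super-exponential methods for blind deconvolution," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] Z. Ding, R. A. Kennedy, B. D. O. Anderson, and C. R. Johnson, Jr., "Ill-convergence of Godard blind equalizers in data communication systems," *IEEE Trans. Commun.*, vol. 39, 1991.

[6] A.-J. van der Veen and A. Paulraj, "An analytical constant modulus algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

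[7] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[8] D. Yellin and B. Porat, "Blind identification of FIR systems excited by discrete-alphabet inputs," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[9] N. Seshadri, "Joint data and channel estimation using blind trellis search techniques," *IEEE Trans. Commun.*, vol. 42, 1994.

[10] F. Gustafsson and B. Wahlberg, "Blind equalization by direct examination of the input sequences," *IEEE Trans. Commun.*, vol. 43, 1995.

[11] H. Liu and G. Xu, "Closed-form blind symbol estimation in digital communications," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[12] A.-J. van der Veen, S. Talwar, and A. Paulraj, "A subspace approach to blind space-time signal processing for wireless communication systems," *IEEE Trans. Signal Process.*, vol. 45, 1997.

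[13] X. Li, S. Ling, T. Strohmer, and K. Wei, "Rapid, robust, and reliable blind deconvolution via nonconvex optimization," arXiv:1606.04933, 2016.

[14] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[15] A. M. Frieze, "On the Lagarias–Odlyzko algorithm for the subset sum problem," *SIAM J. Comput.*, vol. 15, 1986.

[16] A. Andoni, D. Hsu, K. Shi, and X. Sun, "Correspondence retrieval," in *Proc. COLT*, 2017.

[17] D. Gamarnik, E. C. Kızıldağ, and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[18] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," in *Proc. COLT*, 2022.

[19] I. Diakonikolas and D. M. Kane, "Non-Gaussian component analysis via lattice basis reduction," in *Proc. COLT*, 2022.

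[20] J. Stern, "Secret linear congruential generators are not cryptographically secure," in *Proc. FOCS*, 1987.

[21] P. Nguyen and J. Stern, "The hardness of the hidden subset sum problem and its cryptographic implications," in *Proc. CRYPTO*, 1999.

[22] J.-S. Coron and A. Gini, "A polynomial-time algorithm for solving the hidden subset sum problem," in *Proc. CRYPTO*, 2020.

[23] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Lecture Notes in Mathematics 1721, Springer, 1999.

[24] N. Gama and P. Q. Nguyen, "Finding short lattice vectors within Mordell's inequality," in *Proc. STOC*, 2008.

[25] D. Micciancio and P. Voulgaris, "A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations," *SIAM J. Comput.*, vol. 42, 2013.

[26] E. Bombieri and J. Vaaler, "On Siegel's lemma," *Invent. Math.*, vol. 73, 1983.

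[27] J. L. Massey, "Shift-register synthesis and BCH decoding," *IEEE Trans. Inf. Theory*, vol. 15, 1969.
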